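# SMALL BALL PROBABILITIES AND THE LAW OF A FUNCTIONAL VARIABLE: INSTABILITY OF THE $L^1$ AND $L^2$ NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a given curve, a kernel density estimator for functional data depends on their distribution through the probabilities of small balls. For the $L^1$ and $L^2$ norms, these probabilities determine the distribution. We prove that this property is destroyed by arbitrarily small changes of the norm. Each of the two norms is a limit of norms for which two mutually singular laws give exactly the same mass to every ball of radius at most one. In the Hilbert case the new norms are uniformly convex and uniformly smooth. The same failure occurs, after renorming, in every separable Banach space with a complemented copy of some $\ell_p$, $1\le p<\infty$. In the other direction, intersections of two small balls determine the law for every strictly convex norm. Consequences are drawn for the comparison of two functional random fields.

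**Key Words:** Density estimation; Functional variables; Small ball probabilities; Identifiability; Equivalent norms; Random fields.

## 1. Introduction

Curves recorded at many sites are often compared between two populations or two dates. Dabo-Niang & Yao (2011) do this for grain size curves. They take one law as reference measure, estimate the density of the other with a kernel based on the $L^1$ norm, and read an estimate close to 1 as absence of change. As in Ferraty & Vieu (2006), their theory is expressed through small ball probabilities, and they discuss adapting the distance to the problem at hand. Their consistency theorems assume a uniformly continuous density. Two unknown laws need not have one, so a more basic question arises: do the small ball probabilities determine the law?

Davies (1971) showed that balls need not determine a measure on a compact metric space. For Banach spaces the problem was studied by Hoffmann-Jørgensen (1975), Dinger (1986) and Riss (1989), among others. Preiss & Tišer (1991) proved that the family of all balls is determining, by an argument which uses arbitrarily large radii. For small balls, Christensen (1978) gave a positive answer in Hilbert spaces; see Christensen (1980) for the general problem and van Delft (2026) for recent work on metric spaces.

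A different question is whether ratios of ball probabilities converge to the density. They can fail to do so even for Gaussian measures on a Hilbert space (Preiss et al. (2021)). Spectral criteria are given by Wang et al. (2026) and, for equivalent norms, by Wang (2026). These results concern one way of recovering the law from the small balls. They do not say that recovery is impossible.

We are interested in the spaces in which curves are actually analysed. We show that recovery can be impossible there, for norms as close as one likes to the usual ones. In particular, Christensen's theorem cannot be extended under any assumption of type, cotype, uniform convexity, uniform smoothness or proximity to Hilbert space. We also show that a second centre restores identifiability whenever the norm is strictly convex.

Our construction borrows two ideas. From Davies (1971) comes the cancellation of an error at one scale by mass placed at the next. From Preiss (1979) comes the spreading of mass over very many directions, which lets a small measure dominate a large one on balls. To obtain exact equality for all centres and all small radii, we let the correcting mass carry labels, and we modify the norm so that it reads them.

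Section 2 fixes the framework and Section 3 treats the usual norms. The main results are stated in Section 4 and applied to random fields in Section 5. Section 6 discusses their scope. The lemmas and the proofs of the theorems are in the Appendix.

## 2. Theoretical framework

Let $(\mathcal E,\|\cdot\|)$ be a separable real Banach space. Balls $B(x,r)$ are open, and measures are finite and Borel.

### 2.1. The estimators

Let $(X_{\mathbf i})$ and $(X'_{\mathbf i})$ be stationary $\mathcal E$-valued fields with marginal laws $P$ and $P'$. They are observed on a rectangle $\mathcal I_{\mathbf n}$ of $\widehat{\mathbf n}$ sites, whose sides tend to infinity. Let $K$ be a bounded Borel kernel, positive on $[0,1)$ and zero elsewhere. For a reference law $\mu$ of full support, put

$$f_{\mathbf n}(x)=\frac{\sum_{\mathbf i}K(\|X_{\mathbf i}-x\|/h)}{\widehat{\mathbf n}\int K(\|y-x\|/h)\,d\mu(y)},\qquad \tilde f_{\mathbf n}(x)=\frac{\sum_{\mathbf i}K(\|X_{\mathbf i}-x\|/h)}{\sum_{\mathbf i}K(\|X'_{\mathbf i}-x\|/h)}.$$

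These are the density estimator of Dabo-Niang & Yao (2011) and its two-sample version, their formula (5.1).

### 2.2. Determining norms

A signed measure is *null* if it vanishes on every ball of radius at most 1. The norm is *determining* if $0$ is the only null measure. By dilation, the bound 1 can be replaced by any positive number.

### 2.3. Dependency condition

We call a field *mixing* if the strong mixing coefficient between two sites tends to 0 with their distance. This follows from condition (2.5) of Dabo-Niang & Yao (2011). The covariances of a bounded function of the field then tend to 0, so its sample means converge in probability.

## 3. The usual norms

Christensen's theorem states that the norm of a separable Hilbert space is determining. It has the following easy consequence.

**Proposition 3.1.** *The usual norm of $L^p(0,1)$ is determining for $1\le p\le2$.*

*Proof.* By Schoenberg (1938), there is a map $\Phi$ into a separable Hilbert space with $|\Phi(x)-\Phi(y)|^2=\|x-y\|^p$. Let $\sigma$ be null, and let $\tilde\sigma$ be its image under $\Phi$. Then $\iint e^{-t|u-u'|^2}d\tilde\sigma\,d\tilde\sigma\le\|\sigma\|^2e^{-t}$ for $t>0$. The Gaussian kernel is positive definite, so the Cauchy–Schwarz inequality gives
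$$\Big|\int e^{-t|w-u|^2}d\tilde\sigma(u)\Big|\le\|\sigma\|e^{-t/2}\quad\text{for every }w.$$
A signed measure on $[0,\infty)$ with Laplace transform $O(e^{-t/2})$ vanishes on $[0,1/2)$. Christensen's theorem now gives $\tilde\sigma=0$, hence $\sigma=0$. □

## 4. Main results

### 4.1. One centre

**Theorem 4.1.** *Let $\mathcal E$ be $L^1(0,1)$ or $L^2(0,1)$, and let $\kappa>0$. There are a norm $\|\cdot\|_*$ with*
$$(1-\kappa)\|x\|\le\|x\|_*\le(1+\kappa)\|x\|,$$
*and mutually singular probability measures $P,P'$ of full support, such that*
$$P\{y:\|y-x\|_*<r\}=P'\{y:\|y-x\|_*<r\}\qquad\text{for all }x\in\mathcal E,\ 0<r\le1.\tag{4.1}$$
*For $L^2(0,1)$, the norm can be taken uniformly convex and uniformly smooth.*

**Theorem 4.2.** *Suppose that $\mathcal E$ has a complemented subspace isomorphic to $\ell_p$ for some $1\le p<\infty$. Then (4.1) holds for some equivalent norm and some mutually singular probability measures of full support.*

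This covers $\ell_p$, $L^p(0,1)$ and the Sobolev spaces $W^{k,p}(0,1)$, for every finite $p\geq 1$.

### 4.2. Two centres

**Theorem 4.3.** *Let the norm of $\mathcal E$ be strictly convex, and let $h>0$. Two measures which agree on all sets $B(x,r)\cap B(x',r')$ with $r,r'\le h$ are equal.*

Thus, for the norms on $L^2$ given by Theorem 4.1, the number of centres needed is exactly two.

## 5. Applications

**Corollary 5.1.** *Use the norm and the laws of Theorem 4.1 or 4.2. Let $\mu=(P+P')/2$ and $f=dP/d\mu$. Then $|f-1|=1$ $\mu$-almost everywhere. Nevertheless, for every $x$ and every $h\le1$:*

1. *$\mathbf Ef_{\mathbf n}(x)=1$ for all $\mathbf n$;*
2. *if both fields are mixing, then $\tilde f_{\mathbf n}(x)\to1$ in probability;*
3. *if all observations are independent, then $\tilde f_{\mathbf n}(x)$ has the same law as when both samples come from $P$, whatever convention is used for a zero denominator.*

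*Proof.* By singularity, $f\in\{0,2\}$. By (4.1), the variable $\min(\|X-x\|_*,1)$ has the same law under $P$, $P'$ and $\mu$. The three claims follow, using Section 2.3 for the second. □

Theorem 4.3 provides a remedy. Let $(x_k,x'_k,r_k,r'_k)$ be dense in $\mathcal E^2\times(0,h]^2$, and set
$$F_k(y)=(r_k-\|y-x_k\|)_+\,(r'_k-\|y-x'_k\|)_+,\qquad T_{\mathbf n}=\sum_k2^{-k}\Big|\frac1{\widehat{\mathbf n}}\sum_{\mathbf i}\big(F_k(X_{\mathbf i})-F_k(X'_{\mathbf i})\big)\Big|.$$

**Corollary 5.2.** *For a strictly convex norm and mixing fields, $T_{\mathbf n}$ converges in probability to a constant, which is zero if and only if $P=P'$.*

*Proof.* The limit is $\sum_k2^{-k}|\int F_k\,d(P-P')|$. If it is zero, then by continuity the integral vanishes for all $(x,x',r,r')$. Take left derivatives in $r$ and $r'$, and apply Theorem 4.3. □

## 6. Conclusion and discussions

The choice of norm is known to govern the rate of a functional kernel estimator. Our results show that it also governs identifiability, and that an arbitrarily small change can remove it.

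There is no conflict with the theorems of Dabo-Niang & Yao (2011), since the density in Corollary 5.1 is not continuous. The laws we construct are very rough, and we do not claim that they are carried by continuous curves. Our method does not cover $c_0$, or $C[0,1]$ with norms equivalent to the uniform norm. We also do not know whether strict convexity is needed in Theorem 4.3.

## 7. Appendix

We first describe the idea. A random step along one of very many directions increases the distance to any given centre by an almost deterministic amount. If this were exact, a law made of many such steps would miss every small ball. We start from this ideal situation and replace the ideal steps by real ones. The resulting error is cancelled exactly by a small change of the norm and of the measure, at the price of new, much shorter ideal steps. Then we iterate.

### 7.1. Coordinates

We treat together two cases of a sum of *blocks* $\mathcal E=(\bigoplus_{j\ge1}E_j)_p$:

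- **(E)** $E_j=\ell_2$ and $1<p<\infty$. For $p=2$ this is isometric to $L^2(0,1)$.
- **(L)** $E_j=L^1(0,1)$ and $p=1$. This is isometric to $L^1(0,1)$.

Fix a small $\kappa>0$ and put $\rho_j=\kappa2^{-j}$. For small $\delta_j\in(0,1/2)$, put $\theta_j(u)=u^2$ in case (E) and $\theta_j(u)=u+\delta_ju^2$ in case (L). Each $\theta=\theta_j$ is convex, vanishes at 0, and satisfies
$$\theta(su)\ge\tfrac s2\theta(u)\ \ (s\ge\tfrac12),\qquad\theta(su)\le s^2\theta(u)\ \ (s\ge1),\qquad\theta(u+1)\le2\theta(u)+3.\tag{7.1}$$

Each block will be split isometrically into at most three *columns*, and each column into an infinite sequence of *entries*. An entry is a copy of $\ell_2^d$ in case (E), and an $\ell_1$-sum of $d$ copies of $L^1(0,1)$ in case (L). The number $d$ depends on the column and is chosen during the construction.

We describe an entry $x$ by a vector $z=(v,y)\in\mathbb R^d\times\mathbb R^{d'}$ and measure it by a gauge $\nu(z)$. In case (E), take $v=x$, $d'=0$ and $\nu=|\cdot|$. In case (L), for $x=(x_1,\dots,x_d)$ and a large integer $L$, take
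$$v_k=\int x_k,\qquad y_{kl}=\inf_{t\in\mathbb R}\big(\|x_k-v_k+t\|_1-lt/L\big),\quad|l|\le L.$$
Each $y_{kl}$ is convex in $x$, lies in $[0,2\|x_k\|_1]$, and is unchanged when constants are added to $x$. Replacing $x$ by $-x$ replaces $z$ by $\iota z=(-v,(y_{k,-l}))$.

On $[-1,1]$, the concave function $\beta\mapsto\beta v_k+\inf_t(\|x_k-v_k+t\|_1-\beta t)$ has maximum $\|x_k\|_1$ and is at least $-\|x_k\|_1$. Hence $\max_l(lv_k/L+y_{kl})$ lies between $(1-2/L)\|x_k\|_1$ and $\|x_k\|_1$. Put
$$\nu(z)=\sum_k\Big(\sum_l(lv_k/L+y_{kl})_+^r+(\varsigma|z|)^r\Big)^{1/r}+\varsigma|z|+\varsigma'\sum_{k,l}y_{kl}.$$
Choose successively $L$ and $r\ge4$ large, then $\varsigma$ and $\varsigma'$ small and positive. Then $|\nu(z)-\|x\||\le\delta_j\|x\|$.

In both cases $\nu$ is convex, positively homogeneous and $\iota$-invariant. Off the origin it is positive and $C^3$, and $\nu^2$ has positive definite Hessian. So the *energy* $e=\theta_j\circ\nu$ is strongly convex. For $y\ge0$ it increases in each coordinate of $y$, at a rate bounded below.

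Let $a_j$ be the sum of the energies of the entries of block $j$. In case (L), put $\psi_j(a)=a$. In case (E), put $\psi_j(a)=(a+\delta_j)^{p/2}-\delta_j^{p/2}$ for $a\ge0$; if $p>2$, modify it beyond $a=4$ into a smooth convex function of bounded slope. Extend $\psi_j$ to a smooth nondecreasing Lipschitz function on $\mathbb R$. Then $\psi_j(a_j)$ is convex in the variables $z$. We fix $\delta_j$ so small that, for the component $x_j\in E_j$,
$$|\psi_j(a_j)-\|x_j\|^p|\le\rho_j\quad\text{when }\|x_j\|\le2.\tag{7.2}$$
Finally, put
$$\Xi(a)=a+\log(1+e^a),\qquad\Psi_j=\psi_j+\rho_j\Xi,$$
and fix $\Lambda_j\ge1$ with $\rho_j\le\Psi_j'\le\Lambda_j$ on $\mathbb R$. These functions do not depend on how the block is split.

Since $e$ need not be smooth at 0, we treat the energies as extra variables. Given finitely many blocks, a *point* is a finitely supported family of variables $z_{c,i},\,n_{c,i},\,a_j$, where $c$ is a column and $i\ge1$. Points carry the Euclidean norm. A point is *true* if all $y\ge0$, all $n_{c,i}=e(z_{c,i})$, and each $a_j$ is the sum of the $n_{c,i}$ of block $j$. True points are parametrized by the variables $z$, which range over a convex cone.

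We use the following terms, allowing functions to depend on finitely many further real variables.

- A function is *good* if, on true points, it is nonnegative, convex in $z$ and nondecreasing in $y$.
- It is *symmetric* if it is invariant under $\iota$ in each entry and, for some $N$, under permutations of the pairs $(z_{c,i},n_{c,i})$, $i>N$, within each column.
- It is *regular* if it is $C^3$ on each finite-dimensional coordinate subspace, with derivatives of orders $0$ to $3$ bounded on bounded sets, independently of the subspace.
- A sequence of functions is *negligible* if its terms are regular with common bounds and tend to 0 uniformly on bounded sets.

By Landau's inequality along lines, the first two derivatives of a negligible sequence also tend to 0 uniformly on bounded sets. We write $\|q\|_{C^2}$ for the supremum of $|q|$, $\|Dq\|$ and $\|D^2q\|$ over all points.

### 7.2. Preliminary lemmas

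**Lemma 7.1.** *If $q$ is $C^2$ and supported in a fixed bounded set, then $q+C\|q\|_{C^2}\sum_j\Xi(a_j)$ is good, with $C$ independent of $q$. The same holds if $q$ depends only on the variables $z$ of one column, and $C$ then depends only on that column.*

*Proof.* Consider true points $z$ and $z\pm w$, with $w$ small. Write $\Delta_\pm$ and $\Delta^2$ for first and second differences. The numbers $\Delta^2n_{c,i}$ are nonnegative, and their sum over block $j$ is $\Delta^2a_j$. Strong convexity gives $|w|^2\le C\sum_j\Delta^2a_j$, and near the support of $q$ we have $|\Delta_\pm n|\le C|w|$. By Taylor's formula,
$$|\Delta^2q|\le C\|q\|_{C^2}\sum_j\big(\Delta^2a_j+|\Delta_+a_j|^2+|\Delta_-a_j|^2\big).$$
As $\Xi'\ge1$ and $\Xi''>0$, the last sum is at most $C\sum_j\Delta^2\Xi(a_j)$ there. This gives convexity.

Raising one coordinate of $y$ by $t$ changes $q$ by at most $C\|q\|_{C^2}t$ and raises the corresponding $a_j$ by at least $t/C$. This gives monotonicity. Nonnegativity follows from $\Xi(a_j)\ge\log2$. For the second statement, only the part of $w$ in the given column enters the estimates. □

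For a column $c$, write $d=1+k+3$. For a *label* $\lambda\in\mathbb R^k$ and $\omega\in[0,1]^3$, let $w(\lambda,\omega)$ be the positive multiple of $((1,\lambda,\omega),0)$ with $\nu=1$.

A *real step* $\pi=[c,i,\lambda,u]$, of *length* $u>0$, acts at scale $s$ as follows. Replace $z_{c,i}$ by $z'=z_{c,i}\pm su\,w(\lambda,\omega)$, replace $n_{c,i}$ by $e(z')$, and add $e(z')-n_{c,i}$ to the variable $a_j$ of that block. Then $\pi_sF$ is the mean of $F$ at the new point, the sign and $\omega$ being uniform.

The *ideal step* $\pi=[c,\lambda,u]$ acts on symmetric functions in the same way, using any vacant entry with $i$ large. We write $\pi^N$ for the average of the real steps $[c,i,\lambda,u]$ over $i\le N$. Steps preserve symmetry, commute with each other, and send true points to true points.

A *word* is a finite product of steps. A *scheme* $\Sigma$ is a finite signed measure on words, with boundedly many steps, bounded labels, and finitely many lengths and indices. It acts by $\Sigma_s=\int\prod\pi_s\,d\Sigma$. Schemes are multiplied by concatenation, and $\|\Sigma\|$ is the total variation. The scheme $\Sigma^N$ is obtained by replacing each ideal step $\pi$ by $\pi^N$.

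**Lemma 7.2.** *Let $F$ be regular and symmetric.*

*(i) For a step $\pi$ with given column and length, $\pi_sF$ is regular jointly in the point, the label and $s\ge1/4$. Its bounds do not depend on the index $i$, and depend on $F$ only through the bounds of $F$.*

*(ii) If $\pi$ is ideal and $F$ is invariant under all permutations of its column, then $(\pi^N-\pi)_sF$ is negligible as $N\to\infty$.*

*Proof.* (i) The only term that may fail to be smooth is $e(z')$. On bounded sets, $\|D^me(z')\|\le C|z'|^{1-m}$ for $m\le3$. So the derivatives of the integrand up to order 3 are $O(1+|z'|^{-2})$. The map $\omega\mapsto w(\lambda,\omega)$ is bi-Lipschitz, so $\{\omega:|z'|\le t\}$ has measure $O(t^3)$. Cutting off $e$ smoothly on $\{|z'|\le t\}$ therefore gives $C^3$ integrals which converge in $C^3$ as $t\to0$, with the stated bounds.

(ii) The real step of index $i$ and the ideal step give the same value when $(z_{c,i},n_{c,i})=0$. By (i), they differ by at most $C|(z_{c,i},n_{c,i})|$ on a bounded set. The average over $i\le N$ is $O(N^{-1/2})$. □

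We next explain how labels are read. Fix a column $c$, a length $\ell$ and a bounded set $\mathcal L\ni0$ of labels. Write $v=(v^0,v',v'')\in\mathbb R\times\mathbb R^k\times\mathbb R^3$, and put
$$\lambda(z)=\chi(\nu(z))\,\tilde\chi(v^0)\,v'/v^0.$$
Here $\chi$ is smooth, equal to 0 on $[0,\ell/2]$ and to 1 on $[\ell,\infty)$. The function $\tilde\chi$ is smooth and even, equal to 0 near 0 and to 1 outside a small neighbourhood of 0. If this neighbourhood is small enough, then $\lambda(\pm s\ell w(\lambda,\omega))=\lambda$ for all $s\ge1$ and $\lambda\in\mathcal L$.

The *list* of the column consists of the pairs $(\lambda(z_{c,i}),\nu(z_{c,i})/\ell)$ for the entries with $\nu(z_{c,i})>\ell/2$. Let $a$ be the total energy variable of its block, and let $\Theta_b$ denote the substitution $a\mapsto a+b$.

**Lemma 7.3.** *Let $G[\mathbf l]$ be symmetric functions which do not depend on the entries of column $c$, indexed by finite lists $\mathbf l=((\lambda_i,s_i))$ with $s_i\ge1/4$. Suppose that $G[\mathbf l]$ is unchanged by reordering the list or deleting a pair with zero label. Let $G^\sharp$ be obtained by substituting the list of column $c$. Then*
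$$[c,\lambda,\ell]_s\,G^\sharp=\big(\Theta_{\theta(s\ell)}\,G[\,\cdot\,,(\lambda,s)]\big)^\sharp\qquad(s\ge1,\ \lambda\in\mathcal L).$$
*Steps in other columns act on $G^\sharp$ with the list held fixed. If $G_N[\mathbf l]$ is negligible jointly with the variables of $\mathbf l$, for each size of list, then $G_N^\sharp$ is negligible.*

*Proof.* The step appends $(\lambda,s)$ to the list and adds $\theta(s\ell)$ to $a$. Near a point of a given bounded set, only the entries with $\nu>\ell/3$ can matter. Their number is bounded, and their pairs are $C^3$ functions with bounded derivatives. □

### 7.3. The inductive step

A *state* on the first $j$ blocks is a pair $(Q,\Sigma)$ with the following properties.

**S1** - $Q$ is regular and symmetric, and is invariant under all permutations within each column of block $j$.

**S2** - $Q-\sum_{i\le j}\psi_i(a_i)-c_0\sum_{i\le j}\Xi(a_i)$ is good for some $c_0>0$. In particular, $Q$ is good.

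**S3** - The ideal steps of the scheme $\Sigma$ lie in block $j$, and its real steps lie in earlier blocks.

**S4** - $\Sigma_s\mathbf 1\{Q\le t\}=0$ at all true points, for all $t\le1$ and $s\ge1$.

The state has *mesh* $\varepsilon$ if the following holds for every ideal length $u$ in $\Sigma$ and every $s\le1/\varepsilon$. At a true point where $Q\le1$, adding a vector $(v,0)$ with $\nu(v,0)\le su$ to one entry of block $j$ increases $Q$ by at most $s\varepsilon$.

By convexity and symmetry, an ideal step never decreases $Q$ at a true point.

**Lemma 7.4.** *Let $(Q,\Sigma)$ be a state on $j$ blocks with mesh $\varepsilon\le1$, and let $\varepsilon'\in(0,1]$. Write $\rho,\theta,\Psi,\Lambda,a$ for the objects of block $j+1$. There are an integer $N$, a splitting of block $j+1$, and a state $(Q',\Sigma')$ on $j+1$ blocks with mesh $\varepsilon'$, such that*
$$Q'=Q+\Psi(a)+q,\quad\|q\|_{C^2}\le\rho/2,\qquad\Sigma'=\Sigma^N\Pi+\Delta,\quad\|\Delta\|\le\rho.$$
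*Here $\Pi$ is a probability on ideal words of block $j+1$ whose lengths satisfy $\sum\theta(u)\le7\varepsilon/\rho$.*

*Proof.* The new block has three columns, I, II and III. Write $x$ for a point of the first $j$ blocks, and define the *depth*
$$\tau=t-Q(x)-\Psi(a).$$

**Step 0: constants.** Choose $\ell>0$ with
$$\ell\,(\Psi(2/\rho+3)+1)\le\varepsilon',\qquad4\theta(\ell)\le\varepsilon/\rho,$$
and put $M=\lceil6\varepsilon/(\rho\theta(\ell))\rceil$ and $c_1=\min(c_0,\rho)/4$. All three columns are read with the length $\ell$.

Column III has label set $[0,2\pi]^9$. Let $(U_1,\dots,U_9)$ be the sum of the labels in its list, and put
$$W=\frac\eta{18}\sum_{l=1}^9(1+\cos U_l)\in[0,\eta].$$
Let $\varphi_0$ be a smooth compactly supported function of $\sum_i|z_{\mathrm{III},i}|^2$, equal to 1 when column III has energy at most $2/\rho$. The function $q_0=\varphi_0W$ is proportional to $\eta$. By Lemma 7.1, we can fix $\eta\in(0,\varepsilon/2]$ so that $\|q_0\|_{C^2}\le\rho/4$ and $q_0+c_1\sum_{i\le j+1}\Xi(a_i)$ is good. This choice does not involve columns I and II.

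Let $g$ be the distribution function of $W$ when the $U_l$ are independent and uniform on $[0,2\pi]$. The characteristic function is $O(|\xi|^{-9/2})$, so $g\in C^3(\mathbb R)$. Also $g'>0$ on $(0,\eta)$. Put $F=g(\tau)$.

Call $(x,a,t)$ *admissible* if $x$ is true, $a\ge0$ and $t\le1$. Then $\tau\le1-\rho a$. The function $F$ is a mixture of indicators $\mathbf 1\{Q\le t'\}$ with $t'\le1$, so S4 gives
$$\Sigma_sF=0\quad\text{at admissible triples, for }s\ge1.\tag{7.3}$$

Below, $m>0$ is a small number, fixed in Step 4 before $N$ is chosen.

**Step 1: a smooth function for which the error cancels.** For ideal steps,
$$\pi_1^N\cdots\pi_n^N-\pi_1\cdots\pi_n=\sum_k\pi_1^N\cdots\pi_{k-1}^N\,(\pi_k^N-\pi_k)\,\pi_{k+1}\cdots\pi_n.$$
Hence
$$\Sigma^N-\Sigma=\int\gamma\,D(\boldsymbol\pi)\,d\Gamma(\gamma,\boldsymbol\pi).\tag{7.4}$$
Here $\gamma$ is a real word, $\boldsymbol\pi=(\pi_k,\dots,\pi_n)$, and $D(\boldsymbol\pi)=(\pi_k^N-\pi_k)\pi_{k+1}\cdots\pi_n$. The total variation of $\Gamma$ is bounded independently of $N$.

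The sequences $\boldsymbol\pi$ fall into finitely many types $o$, according to their columns and lengths. A label of column I is a family $\lambda=(\alpha_o,\lambda_o)_o$, where $\alpha_o\in\mathbb R$ and $\lambda_o$ is a sequence of labels fitting type $o$. Put $D(\lambda)=\sum_o\alpha_oD(o,\lambda_o)$. We code $\boldsymbol\pi$ by the label $\lambda_{\boldsymbol\pi}$ which has $\alpha_o=1$ and the labels of $\boldsymbol\pi$ at its own type, and zeros elsewhere. These codes, together with 0, lie in a bounded set independent of $N$, which we take as label set.

Define the commuting operators
$$A(\lambda,s)=m^{-1}\Theta_{M\theta(s\ell)}D(\lambda)_s,\qquad V[\mathbf l]=\prod_i\big(1+A(\lambda_i,s_i)\big).$$
Put $G_{\rm I}=(V[\,\cdot\,]F)^\sharp$, using the list of column I, and
$$\Sigma_{\rm I}=\Sigma^N[\mathrm{III},0,\ell]^M[\mathrm I,0,\ell]-m\int\gamma\,\big([\mathrm I,\lambda_{\boldsymbol\pi},\ell]-[\mathrm I,0,\ell]\big)\,d\Gamma,$$
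where the exponent $M$ denotes an $M$-fold product. On functions which do not involve the entries of column III, the step $[\mathrm{III},0,u]$ acts as $\Theta_{\theta(su)}$. By Lemma 7.3 and (7.4), for $s\ge1$,
$$(\Sigma_{\rm I})_sG_{\rm I}=\Big(\Theta_{(M+1)\theta(s\ell)}\big(\Sigma^N_s-(\Sigma^N_s-\Sigma_s)\big)VF\Big)^\sharp=\big(\Theta_{(M+1)\theta(s\ell)}V\,\Sigma_sF\big)^\sharp.$$
The operators $\Theta$ and $V$ here use only admissible values at an admissible triple. So (7.3) gives
$$(\Sigma_{\rm I})_sG_{\rm I}=0\quad\text{at true points, for }t\le1,\ s\ge1.\tag{7.5}$$

Each term in the expansion of $VF-F$ contains a factor $(\pi^N-\pi)_s$, which we may apply first to $F$. By Lemmas 7.2 and 7.3, $G_{\rm I}-F$ is negligible.

We now locate its support. Suppose that a function $G$ vanishes at admissible triples with $\tau<0$, and that $A(\lambda,s)G\ne0$ at an admissible $(x,a,t)$, where $s\ge1/2$. Then $\tau(x',a',t)\ge0$ for some $x'$ obtained from $x$ by ideal steps and at most one real step, and
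$$a'=a+M\theta(s\ell)\ge a+3s\varepsilon/\rho$$
by (7.1). Since $\rho a'\le1$, we have $s\varepsilon\le1$. Also $Q(x')\le1$. Removing the ideal steps does not increase $Q$, and undoing the real step increases it by at most $s\varepsilon$. Therefore
$$\tau(x,a,t)\ge\rho(a'-a)-s\varepsilon\ge2s\varepsilon\ge\varepsilon.$$
By induction on the number of factors, $G_{\rm I}-F$ vanishes at true points with $t\le1$ unless $\varepsilon\le\tau\le1$.

Take a smooth $\chi_0$ equal to 1 on $[\varepsilon,1]$ and supported in $[\eta,2]$. Put $b_0=\chi_0(\tau)(G_{\rm I}-F)$. Then $b_0$ is negligible, and $G_{\rm I}=F+b_0$ at true points with $t\le1$.

**Step 2: moving the correction into the layer $0<\tau<\eta$.** Put
$$u=\frac{\ell\rho\eta}{8\Lambda},\qquad J=\Big\lceil\frac2{\rho\,\theta(u/2)}\Big\rceil.$$
Column II has label set $\{0,1\}^J\subset\mathbb R^J$. Take a smooth $\chi_1$ equal to 0 below $\eta/2$ and to 1 above $3\eta/4$. For a list $\mathbf l=((\alpha^i,s_i))$ and $1\le k\le J$, define
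$$V_k[\mathbf l]=\prod_i\big(1-m^{-1}\alpha^i_k\Theta_{-\theta(s_iu)}\big),\qquad b_k[\mathbf l]=b_{k-1}[\mathbf l]-V_k[\mathbf l]\big(\chi_1(\tau)\,b_{k-1}[\mathbf l]\big).$$
Put $G_{\rm II}=F+b_J^\sharp$, using the list of column II. By Lemma 7.3, $b_J^\sharp$ is negligible.

The function $b_k$ is the sum of $(1-\chi_1)b_{k-1}$ and of multiples of shifts of $\chi_1b_{k-1}$. For the list of a true point, each of these shifts lowers the depth of the support by at least $\rho\theta(u/2)$. By convexity of $\theta$, it lowers it by at most
$$\Lambda\sum_i\theta(s_iu)\le\frac{\Lambda u}\ell\sum_i\theta(s_i\ell)\le\frac{\rho\eta}8\,a_{\rm II},$$
where $a_{\rm II}$ is the energy of column II. With the list held fixed, induction on $k$ shows that $b_J$ is supported in
$$\eta/2-\rho\eta a_{\rm II}/8\le\tau\le3\eta/4.$$
At a true point with $t\le1$ we also have $\tau\le1-\rho a_{\rm II}$. These bounds force $a_{\rm II}\le2/\rho$. Hence
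$$b_J^\sharp=0\quad\text{at true points with }t\le1,\text{ unless }\eta/4\le\tau\le3\eta/4.\tag{7.6}$$

Let $O_1=m[\mathrm{III},0,u]$, $O_0=1-O_1$ and
$$\Sigma_{\rm II}=\sum_{\alpha\in\{0,1\}^J}O_{\alpha_1}\cdots O_{\alpha_J}\,[\mathrm{II},\alpha,\ell].$$
Then $\|\Sigma_{\rm II}-[\mathrm{II},0,\ell]\|\le(1+2m)^J-1$. We claim that
$$(\Sigma_{\rm II})_sG_{\rm II}=\Theta_{\theta(s\ell)}(F+b_0)\qquad(s\ge1).\tag{7.7}$$

To see this, append $(\alpha,s)$ to a fixed list and write $\Theta=\Theta_{\theta(su)}$. Then $b_k-b_{k-1}$ equals $1-m^{-1}\alpha_k\Theta^{-1}$ applied to a function which depends on $\alpha$ only through $\alpha_1,\dots,\alpha_{k-1}$. Summing over $\alpha_k$ with the weights $(O_{\alpha_k})_s$ gives the operator
$$(1-m\Theta)+m\Theta\,(1-m^{-1}\Theta^{-1})=0.$$
So every difference $b_k-b_{k-1}$ is annihilated. Since $O_0+O_1=1$, (7.7) follows.

**Step 3: returning to an indicator.** Take a smooth $\chi_2$ with compact support in $(0,\eta)$, equal to 1 on $[\eta/4,3\eta/4]$. Use $\tau$ in place of $t$ as a variable, and write $\chi_2(\tau)b_J^\sharp=\beta(\xi,\tau)$. Here $\xi$ collects $x$, $a$ and the entries of columns I and II. The function $\beta$ is negligible. By (7.6), $G_{\rm II}=g(\tau)+\beta(\xi,\tau)$ at true points with $t\le1$.

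The set $S$ of true points where $Q+\Psi(a)\le2$ is bounded, by S2. Let $\varphi_1$ be a smooth compactly supported function of the squared norm of the point, equal to 1 on $S$. For large $N$ and $\xi$ near the support of $\varphi_1$, the function $g+\beta(\xi,\cdot)$ is a distribution function on $[0,\eta]$ with positive derivative in the interior. Define
$$H(\xi,\cdot)=(g+\beta(\xi,\cdot))^{-1}\circ g\quad\text{on }[0,\eta].$$
This map is the identity outside a fixed compact subinterval of $(0,\eta)$. By the implicit function theorem it is $C^3$ with bounded derivatives, and $H(\xi,w)-w\to0$ in $C^2$ as $N\to\infty$. Put
$$q_1=\varphi_1\,(H(\xi,W)-W),\qquad Q'=Q+\Psi(a)+q_0+q_1.$$
For large $N$ we have $\|q_1\|_{C^2}\le\rho/4$, and $q_1+c_1\sum_{i\le j+1}\Xi(a_i)$ is good by Lemma 7.1.

On $S$, the condition $Q'\le t$ means $H(\xi,W)\le\tau$. At true points off $S$ with $t\le1$, both $\mathbf 1\{Q'\le t\}$ and $G_{\rm II}$ vanish.

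Let $\Sigma_{\rm III}$ be the law of $[\mathrm{III},\lambda,\ell]$ for $\lambda$ uniform on $[0,2\pi]^9$. After this step, $W$ has distribution function $g$, whatever the previous content of column III. The new values of $\xi$ and $\tau$ do not depend on $\lambda$, the sign or $\omega$. So $H(\xi,W)$ has distribution function $g+\beta(\xi,\cdot)$, and
$$(\Sigma_{\rm III})_s\mathbf 1\{Q'\le t\}=\Theta_{\theta(s\ell)}G_{\rm II}\quad\text{at true points, for }t\le1,\ s\ge1.\tag{7.8}$$

**Step 4: conclusion.** Put
$$\Sigma'=\Sigma_{\rm I}\Sigma_{\rm II}\Sigma_{\rm III},\qquad\Pi=[\mathrm{III},0,\ell]^M[\mathrm I,0,\ell]\,[\mathrm{II},0,\ell]\,\Sigma_{\rm III}.$$
Fix $m$ so small that $\|\Sigma'-\Sigma^N\Pi\|\le\rho$ for all $N$. Then fix $N$ as large as Step 3 requires. The words of $\Pi$ satisfy $\sum\theta(u)=(M+3)\theta(\ell)\le7\varepsilon/\rho$.

Properties S1 and S3 hold by construction. Property S2 holds with the constant $2c_1$, because $4c_1\le\min(c_0,\rho)$ and each of $q_0,q_1$ uses $c_1$.

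The shifts $\Theta_{\theta(s\ell)}$ in (7.7) and (7.8) are the action of the step $[\mathrm{III},0,\ell]$, and steps preserve true points. Applying (7.8), (7.7) and (7.5) in turn therefore gives S4.

It remains to check the mesh. If $Q'\le1$ at a true point, then $a\le1/\rho$. By (7.1), adding a vector with $\nu\le1$ to an entry of the new block increases $Q'$ by at most $\Psi(2/\rho+3)+1$. By convexity and the choice of $\ell$, a vector with $\nu\le s\ell$, $s\le1/\varepsilon'$, increases $Q'$ by at most $s\varepsilon'$. All ideal lengths in $\Sigma'$ are at most $\ell$, so the mesh is $\varepsilon'$. □

### 7.4. Proofs of the theorems

**Proof of Theorem 4.1.** We treat cases (E) and (L). Choose $\varepsilon_j\in(0,1]$ with
$$7\Lambda_{j+1}\varepsilon_j/\rho_{j+1}\le4^{-j}.$$

Give the first block a single column, and put $Q_1=\Psi_1(a_1)$. Let $\Sigma_1$ be one ideal word whose steps have a common length $\ell$ and satisfy $\sum\theta_1(\ell)>1/\rho_1$. After these steps $Q_1>1$, so S4 holds. For small $\ell$ the mesh is $\varepsilon_1$, as in Step 4. Lemma 7.4 now gives states $(Q_j,\Sigma_j)$ of mesh $\varepsilon_j$, integers $N_j$, and perturbations $q^{(j)}$, with $q^{(1)}=0$.

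*The norm.* Let $\mathcal E_0$ be the dense subspace of vectors with finitely many nonzero entries. On $\mathcal E_0$, put
$$Q_\infty=\lim_jQ_j=\sum_j\big(\Psi_j(a_j)+q^{(j)}\big).$$
Each $Q_j$ is good and symmetric, the coordinates $v$ are linear, and the coordinates $y$ are convex. So $Q_\infty$ is convex and even. By (7.2),
$$|Q_\infty(x)-\|x\|^p|\le C\kappa\quad\text{for }\|x\|\le2.$$
Hence $Q_\infty$ is Lipschitz on the ball of radius $3/2$, and extends continuously to that ball of $\mathcal E$. For small $\kappa$, the set $\{Q_\infty<1\}$ is the open unit ball of a norm $\|\cdot\|_*$ within a factor $1\pm C\kappa$ of $\|\cdot\|$.

In case (E) with $p=2$ we have $\psi_j(a)=a$. The map from $x$ to the corresponding true point has bounded first and second derivatives on $\|x\|\le2$. So the Hessian of $Q_\infty$ is within $C\kappa$ of twice the identity there, and the norm is uniformly convex and uniformly smooth.

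*The measure.* A real word at scale 1 defines a random vector of $\mathcal E_0$, the sum of its independent displacements. In case (L), the displacement $(v,0)$ is the entry with constant components $v_k$. In this way $\Sigma_j^{N_j}$ defines a signed measure $\sigma_j$, and
$$\sigma_{j+1}=\sigma_j*P_{j+1}+\Delta_{j+1},\qquad\|\Delta_{j+1}\|\le\rho_{j+1},$$
where $\sigma_1$ and the $P_{j+1}$ are probabilities. We have $\int\|y\|\,dP_{j+1}\le2^{1-j}$, by the random signs in case (E) and the triangle inequality in case (L). So the infinite convolutions $P_{j+1}*P_{j+2}*\cdots$ exist. Writing $\Delta_1=\sigma_1$, the measures $\sigma_j$ are bounded in total variation and converge weakly to
$$\sigma=\sum_{j\ge1}\Delta_j*P_{j+1}*P_{j+2}*\cdots,\qquad\sigma(\mathcal E)\ge1-\kappa>0.$$

*The measure is null.* Fix $x\in\mathcal E_0$, $s\ge1$, and a bounded Lipschitz function $G$ vanishing on $[1,\infty)$. Integrating S4 in $t$ against $-G'$ gives
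$$(\Sigma_{j+1})_s(G\circ Q_{j+1})(x)=0.$$
For large $j$, the vector $x$ lies in the first $j$ blocks. The words of $\Pi$ then give block $j+1$ an energy of at most $7s^2\varepsilon_j/\rho_{j+1}$. After them, $Q_{j+1}$ differs from $Q_\infty(x+sy)$ by at most $s^24^{-j}+C\rho_j$, uniformly for $y$ in the support of $\sigma_j$. The rest of $\Sigma_{j+1}$ has total variation at most $\rho_{j+1}$. Therefore
$$\int G(Q_\infty(x+sy))\,d\sigma_j(y)\to0.$$
The function $G\circ Q_\infty$ extends to a bounded Lipschitz function on $\mathcal E$. So the same integral against $\sigma$ is zero, first for $x\in\mathcal E_0$ and then for all $x\in\mathcal E$. Letting $G$ increase to $\mathbf 1_{(-\infty,1)}$ gives $\sigma\{y:\|x+sy\|_*<1\}=0$. Thus $\sigma$ is a nonzero null measure for $\|\cdot\|_*$.

*The two laws.* The null measures of total mass zero form a Banach space under total variation, and this space is invariant under translations. It is nonzero, since it contains $\sigma-\sigma(\cdot-x)$ for $x\ne0$. For each ball $B$, its elements $\zeta$ with $|\zeta|(B)=0$ form a proper closed subspace. By Baire's theorem and separability, some element $\zeta$ has $|\zeta|(B)>0$ for every ball.

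The Jordan parts $\zeta^+$ and $\zeta^-$ are mutually singular, have equal mass, and agree on balls of radius at most 1. In particular both have full support. Normalize them to obtain $P$ and $P'$. Since $\kappa$ was arbitrarily small, the theorem follows. □

**Proof of Theorem 4.2.** In case (E), the measure $\sigma$ is carried by a closed subspace $(\bigoplus_j\ell_2^{n_j})_p$ with all $n_j$ finite. For $1<p<\infty$ this space is isomorphic to $\ell_p$ (Pełczyński (1960)). In case (L), $\sigma$ is carried by the closed span of the entries with constant components, which is isometric to $\ell_1$.

Restricting $\|\cdot\|_*$, we obtain on each $\ell_p$, $1\le p<\infty$, an equivalent norm with a nonzero null measure. On $\mathcal E\cong\ell_p\oplus Y$, take the maximum of this norm and the norm of $Y$. A ball of $\mathcal E$ either misses $\ell_p$ or meets it in a ball of the same radius. So the measure remains null, and the last part of the previous proof applies. □

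**Proof of Theorem 4.3.** Let $\sigma$ be the difference of the two measures. A real Lipschitz function on a separable Banach space is Gâteaux differentiable almost everywhere for every nondegenerate Gaussian measure (Phelps (1978)). By Fubini's theorem, there is a dense set of $x$ such that the norm is differentiable at $x-y$ for $|\sigma|$-almost every $y$. Fix such an $x$, and let $J(y)\in\mathcal E^*$ be that derivative.

Let $v\in\mathcal E$ and $\delta>0$. By hypothesis, the image of $\sigma$ under $y\mapsto(\|x-y\|,\|x+\delta v-y\|)$ vanishes on the Borel subsets of $[0,h)^2$. For a bounded Borel function $G$ vanishing outside $[0,h/2)$, and $\delta\|v\|<h/2$, this gives
$$\int G(\|x-y\|)\exp\Big(i\,\frac{\|x+\delta v-y\|-\|x-y\|}\delta\Big)\,d\sigma(y)=0.$$
Letting $\delta\to0$, we obtain $\int G(\|x-y\|)\,e^{iJ(y)(v)}\,d\sigma(y)=0$.

Let $(v_k)$ be dense in $\mathcal E$, and let $v$ range over its finite linear combinations. By uniqueness of Fourier transforms, the restriction of $\sigma$ to $B(x,h/2)$ has image zero under the map
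$$y\mapsto\big(\|x-y\|,\,J(y)(v_1),\,J(y)(v_2),\dots\big).$$
This Borel map is injective on its domain. Indeed, by strict convexity, the functional $J(y)$ attains its norm at only one unit vector, namely $(x-y)/\|x-y\|$. By the Lusin–Souslin theorem it sends Borel sets to Borel sets, so $\sigma$ vanishes on every Borel subset of $B(x,h/2)$. Countably many such balls cover $\mathcal E$, hence $\sigma=0$. □
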